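\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),font=\normalfont,topsep=1ex,parsep=0ex}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\Vert#1\Vert}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\newcommand\Pw{\Psi_{\textup{w}}}
\newcommand\vw{v_{\textup{w}}}
\newcommand\ve{v_{\textup{e}}}
\newcommand\vb{\overline v}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
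\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The exact number of limits needed to solve the value function models of
multiobjective bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoff and Mehlitz distinguish three value function models of a bilevel problem with a
multiobjective lower level: the efficient model, the weakly efficient model, and an
intermediate model obtained by closing the graph of the frontier mapping. They ask whether
such models can be used algorithmically. For each model, we determine the exact number of
nested limits needed to compute its optimal value from evaluations of the data. For smooth
data satisfying a constraint qualification, the weakly efficient model needs one limit and
the intermediate model two. No number of limits suffices for the efficient model, even if the
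lower level is convex. Without a constraint qualification, only the intermediate model
remains solvable, and it needs exactly three limits. For analytic and, more generally, tame
data, one limit suffices for all three models, with no constraint qualification. This follows
from a general theorem: bounded first-order sentences about tame black-box functions are
decidable in the limit. Finally, after almost every quadratic perturbation, the three
feasible sets have the same closure, and a value function method stops with certified error
bounds.
\end{abstract}

\noindent\textbf{MSC:} 90C29, 90C26, 90C60, 03C64, 03E15

\section{Introduction}\label{sec:intro}

The subject of this paper is the bilevel optimization problem
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min_{x,y}\{F(x,y)\mid x\in X,\ y\in\widehat\Psi(x)\},
\end{equation}
in which $\widehat\Psi$ is a solution mapping of the parametric multiobjective problem
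\begin{equation}\label{eq:P}\tag{P$(x)$}
	\min_y\{f(x,y)\mid y\in\Gamma(x)\},\qquad \Gamma(x):=\{y\in Y\mid g(x,y)\le0\}.
\end{equation}
Here $X\subset\R^n$ and $Y\subset\R^m$ are compact boxes, and the data $F$, $f$, $g$ are
continuous on $X\times Y$ with values in $\R$, $\R^q$, $\R^r$. The ordering cone is $\R^q_+$.
Taking $F$ scalar strengthens our negative results; vector-valued $F$ is discussed in
Remark~\ref{rem:points} and Corollary~\ref{cor:tame}. For $q=1$, we recover the standard
bilevel problem. For $n=0$, we recover optimization over the efficient set
\cite{Philip,Benson84,Yamamoto}.

The value function approach of Outrata \cite{Outrata} was carried over to this setting by
Lafhim and Zemkoho \cite{LZ}. It replaces $y\in\widehat\Psi(x)$ by the constraints
$y\in\Gamma(x)$ and $f(x,y)\in\widehat\Phi(x)$, where $\widehat\Phi$ is a frontier-type
mapping. Let $\Psi(x)$ and $\Pw(x)$ be the sets of efficient and weakly efficient points of
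\eqref{eq:P}, and let $\Phi(x):=f(x,\Psi(x))$. Hoff and Mehlitz \cite{HM} pointed out that
$\gph\Psi$ and $\gph\Phi$ often fail to be closed. Besides the \emph{efficient model}
$\widehat\Psi=\Psi$ and the \emph{weakly efficient model} $\widehat\Psi=\Pw$, they therefore
proposed the \emph{intermediate model} $\widehat\Psi=\overline\Psi$, where
\[
	\gph\overline\Phi:=\cl\gph\Phi,\qquad
	\overline\Psi(x):=\{y\in\Gamma(x)\mid f(x,y)\in\overline\Phi(x)\}.
\]
Each of the three models has the same feasible set as its value function reformulation
\cite[Section~3]{HM}. Whether these reformulations lead to solution algorithms was left open
in \cite[Section~5]{HM}.

Existing methods typically exploit linearity or generalized convexity, work with weak
efficiency or a scalarization, or aim at stationary points, see e.g.\
\cite{BM,Chen,Eichfelder,Thang,Yamamoto}. For $q=1$, global methods such as \cite{MLB} solve
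the lower level up to a tolerance, and tolerances can change the outcome drastically
\cite{BBST}. So a basic question is whether any method converges to the true optimal value
for all problems of a given class. A method may involve several nested limits, say an inner
one for a discretization and an outer one for a penalty parameter. We call the least possible
number of limits the \emph{height}. It is a version of the Solvability Complexity Index of
\cite{Hansen,SCI}. Our main result, Theorem~\ref{thm:main}, determines it for all three
models, see Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
	data & weakly efficient & intermediate & efficient\\\hline
	smooth, with constraint qualification & $1$ & $2$ & $\infty$\\
	smooth, no constraint qualification & $\infty$ & $3$ & $\infty$\\
	tame, no constraint qualification & $1$ & $1$ & $1$
\end{tabular}
\caption{The exact number of limits needed to compute the optimal value.}\label{tab:main}
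\end{table}

Thus, the intermediate model is the only one that can be solved for all smooth data, and a
value function method solves it with the least possible number of limits. It matters that the
closure is taken in the objective space. Closing $\gph\Psi$ instead also gives a compact
feasible set, but leaves the optimal value of the efficient model unchanged and hence out of
reach. The efficient model is unsolvable already for two jointly convex objectives on a box,
and also for two objectives of one variable with no parameter at all.

The last row covers analytic and semialgebraic data, and data built from these with $\exp$ and
$\log$. The optimal values are discontinuous functions of such data. Still, one algorithm
produces a sequence converging to the correct value. It sees only approximate function values
and needs no degrees, moduli of continuity, or error bounds. We derive this from
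Theorem~\ref{thm:sentences}, which allows any number of quantifier alternations. We also show
that the three models have the same optimal value after almost every perturbation from a
space of dimension $m+2$, and that errors can then be certified.

Let us relate this to earlier work. Bolte et al.\ \cite{BLPV} showed that smooth bilevel
problems can represent lower semicontinuous minimization, and that polynomial ones are
$\Sigma_2^p$-hard. They also remark that non-Borel constraint sets can arise in bilevel
problems. In our examples, every feasible set is Borel; what fails to be Borel is the
dependence of the optimal value on the data. Barriers to computing minimizers of convex
programs from inexact input are studied in \cite{BHV}. Our lower bounds use the classical
technique of coding trees into analytic objects \cite{Kechris}.

Bounded sentences about computable real functions can be decided up to a perturbation
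\cite{GAC}, which does not settle sentences whose truth value is unstable. The closest
precursor of Theorem~\ref{thm:sentences} is due to Miller \cite{Miller}. He decides the theory
of a family of quasianalytic functions relative to two oracles. One approximates all
derivatives. The other tests identical vanishing on manifolds, a question that can be answered
in the limit. Our proof uses neither derivatives nor desingularization, and it covers
nonsmooth data and structures that are not polynomially bounded. Generic stability of
efficient sets without parameters, in the sense of Baire category, is studied in \cite{Yu,XZ}.
The set $\mathcal R$ in our generic result is modeled on the description of the closure of the
feasible set in generalized semi-infinite programming \cite{GJS}.

Section~\ref{sec:prelim} collects the tools and fixes the model of computation.
Section~\ref{sec:models} states the main theorem and proves the first two rows of
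Table~\ref{tab:main}. Section~\ref{sec:single} treats tame data and generic perturbations.
Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We let $\N:=\{0,1,\dots\}$, $I:=[0,1]$, and $a_+:=\max\{a,0\}$. The all-ones vector is
$\mathtt e$, and $\norm{\cdot}$ is the maximum norm. Inequalities between vectors are
componentwise. The boxes $X$ and $Y$ have rational vertices and nonempty interior, and $n=0$
is allowed. We write
\[
	W:=X\times Y,\qquad w=(x,y),\qquad \gamma:=\max_i g_i,\qquad \hat f(w):=(x,f(w)).
\]
We put $\Gamma(x):=\emptyset$ for $x\notin X$ and always assume $\gph\Gamma\ne\emptyset$. A
point $y\in\Gamma(x)$ is efficient if no $y'\in\Gamma(x)$ \emph{dominates} it, that is,
satisfies $f(x,y')\le f(x,y)$ and $f(x,y')\ne f(x,y)$. It is weakly efficient if no
$y'\in\Gamma(x)$ satisfies $f(x,y')<f(x,y)$.

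The infima of $F$ over $\gph\Pw$, $\gph\overline\Psi$, and $\gph\Psi$ are denoted by $\vw$,
$\vb$, and $\ve$. They are finite, because minimizers of $\mathtt e^\top f(x,\cdot)$ over
$\Gamma(x)$ are efficient, and we have $\vw,\vb\le\ve$. The data are called \emph{qualified}
if
\[
	\forall x\in X\colon\quad \Gamma(x)=\cl\{y\in Y\mid\gamma(x,y)<0\}.
\]
This holds under Slater's condition for convex constraints, under the Mangasarian--Fromovitz
condition, and for $\Gamma\equiv Y$, which we represent by $g\equiv-1$.

\subsubsection{Classes of smooth functions}

A \emph{weight} is a sequence $M=(M_k)_{k\in\N}$ such that $M_0=1$ and $M_k/k!$ is
nondecreasing and logarithmically convex. Then $M_k/M_{k-1}$ increases and
$M_iM_j\le M_{i+j}$. The Denjoy--Carleman class $C^M$ consists of the functions $h$ which are
smooth on a neighborhood of $W$ and satisfy
$|\partial^\alpha h|\le C^{|\alpha|+1}M_{|\alpha|}$ there, for some $C$ and all $\alpha$. It
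is an algebra containing the analytic functions. It is \emph{quasianalytic} if
$\sum_k M_{k-1}/M_k=\infty$. For instance, $M_k=(k!)^s$ gives the analytic class for $s=1$
and a non-quasianalytic Gevrey class for $s>1$.

For smooth $b\colon\R\to\R$, let $\norm b_M:=\sup_{k,t}|b^{(k)}(t)|/M_k$. A \emph{bump on} an
open set $O\subset\R$ is a function $b\ge0$ with $\{b>0\}=O$ and $\norm b_M\le1$.

\begin{lemma}\label{lem:bump}
If $C^M$ is not quasianalytic, then there is a bump on every open set $O\subset\R$.
\end{lemma}
\begin{proof}
Let $a_0\ge a_1\ge\dots>0$ have finite sum $a$. By \cite[Theorem~1.3.5]{Hormander}, there is
a smooth $u\ge0$ with support in $[0,a]$, integral $1$, and
$|u^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_0:=\eta$ and $a_k:=\min\{\eta,2M_{k-1}/M_k\}$. Then
$\norm u_M<\infty$, and $a\to0$ as $\eta\to0$. Hence $O$ is the union of the positivity sets of
countably many translates of such functions. Add these with small positive coefficients.
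\end{proof}

Whenever we choose countably many bumps $b_\nu$, we scale them so that
$\sum_\nu\norm{b_\nu}_M\le1$.

\subsubsection{Tame functions}

We refer to \cite{vdD} for o-minimal expansions of the real field. Such a structure is
\emph{exponentially bounded} if each definable function on $(0,\infty)$ is eventually bounded
by an iterate of $\exp$. We call a vector-valued function \emph{tame} if it is continuous and
definable in some exponentially bounded o-minimal structure. One such structure is
$\R_{\mathrm{an},\exp}$ \cite{vdDM}. The functions of a quasianalytic class $C^M$, restricted
to boxes, generate a polynomially bounded o-minimal structure \cite{RSW}, so they are tame as
well.

Let $\theta(\eps):=\exp(-1/\eps)$ for $\eps\in(0,1]$ and $\theta(0):=0$. This function is
increasing and has Lipschitz constant $4\exp(-2)<1$. So its iterates $\theta_N$ are
$1$-Lipschitz and decrease uniformly to $0$ as $N\to\infty$. In an exponentially bounded
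structure, each definable nondecreasing $\rho\colon(0,1]\to(0,\infty)$ satisfies
\begin{equation}\label{eq:growth}
	\rho\ge\theta_N\quad\text{on $(0,1]$ for all large $N$.}
\end{equation}
Indeed, exponential boundedness gives this on some interval $(0,\eps_0]$, and we can enlarge
$N$ until $\theta_N\le\rho(\eps_0)$.

\subsubsection{Borel sets}

Continuous functions have Baire class $0$, and pointwise limits of sequences of functions of
class $h$ have class $h+1$. We need three facts about compact metric spaces, for which we
refer to \cite[Theorems~24.3, 24.14, 27.1]{Kechris}.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} Preimages of open sets under a function of Baire class $h$ belong to the
	Borel class $\Sigma^0_{h+1}$.
\item\label{B2} A function of Baire class $1$ has a point of continuity.
\item\label{B3} Let $\mathcal S$ be the set of finite sequences in $\N$. A \emph{tree} is a
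	subset of $\mathcal S$ which is closed under taking initial segments. A \emph{branch} of
	it is an infinite sequence all of whose finite initial segments belong to it. The trees
	form a closed subset of $\{0,1\}^{\mathcal S}$, and the set of trees having a branch is
	not Borel.
\end{enumerate}
The next lemma is a variant of the standard examples in \cite[Section~23]{Kechris}.

\begin{lemma}\label{lem:rows}
The set of matrices $z\in\{0,1\}^{\N\times\N}$ with infinitely many zero rows does not belong
to $\Sigma^0_3$.
\end{lemma}
\begin{proof}
The Borel hierarchy is strict \cite[Theorem~22.4]{Kechris}. So there are clopen sets
$C_{ijl}\subset\{0,1\}^\N$ such that $B:=\bigcap_i\bigcup_j\bigcap_lC_{ijl}$ is not in
$\Sigma^0_3$. A \emph{record} of length $k$ consists of numbers $j_i$ and $l_{ij}$ for $i<k$
and $j<j_i$. Call it \emph{correct} for $\zeta\in\{0,1\}^\N$ if, for all these $i$ and $j$, we
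have $\zeta\in\bigcap_lC_{ij_il}$ and $l_{ij}$ is the least $l$ with $\zeta\notin C_{ijl}$. At
most one record of length $k$ is correct, and there is one exactly if
$\zeta\in\bigcap_{i<k}\bigcup_j\bigcap_lC_{ijl}$. Hence $\zeta\in B$ if and only if infinitely
many records are correct.

Enumerate the records. The $\nu$-th one is correct on a closed set, which we write as
$\bigcap_lD_{\nu l}$ with clopen $D_{\nu l}$. Put $z_{\nu l}:=0$ if $\zeta\in D_{\nu l}$ and
$z_{\nu l}:=1$ otherwise. The map $\zeta\mapsto z$ is continuous, and $B$ is the preimage of
the set in question.
\end{proof}

\subsection{Towers of algorithms}

An \emph{oracle} for the data assigns to each rational $w\in W$ and each $k\in\N$ a rational
vector within $2^{-k}$ of $(F,f,g)(w)$. An \emph{algorithm} is a Turing machine which receives
the dimensions and the boxes, may query the oracle, and stops after finitely many steps. For
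classes of Lipschitz data, it also receives a rational Lipschitz constant. For the class of
tame data, it receives nothing else.

\begin{definition}
Let $v\in\{\vw,\vb,\ve\}$. A \emph{tower of height $h$} for $v$ on a class of data is an
algorithm with additional inputs $k_1,\dots,k_h$ and rational output $A_{k_1,\dots,k_h}$ such
that
\[
	v=\lim_{k_1\to\infty}\cdots\lim_{k_h\to\infty}A_{k_1,\dots,k_h}
\]
for all data in the class and all their oracles, where all limits exist in $\R$. The
\emph{height} of $v$ is the least such $h$, and it is $\infty$ if there is no tower.
\end{definition}

Height $1$ means that there is a convergent method in the usual sense. One cannot ask for
more.

\begin{example}\label{ex:nostop}
Let $n=0$, $\Gamma\equiv Y=I$, $F(y)=y$, and $f(y)=-cy$ with $c\in I$. All three values are
$0$ for $c=0$ and $1$ for $c>0$. The finitely many answers which an algorithm receives from
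the exact oracle for $c=0$ are admissible for small $c>0$ as well. So no algorithm can
guarantee an error below $1/2$.
\end{example}

Our lower bounds rest on the familiar link between towers and Baire classes.

\begin{lemma}\label{lem:transfer}
Let $Z\subset\{0,1\}^\N$ be closed. Consider smooth data $D_z=D_*+\sum_\nu z_\nu D_\nu$,
$z\in Z$, such that $\sum_\nu\max_W\norm{\partial^\alpha D_\nu}<\infty$ for each $\alpha$. If
there is a tower of height $h$ for $v$ on this family, then $z\mapsto v(D_z)$ has Baire
class~$h$.
\end{lemma}
\begin{proof}
The family has a common Lipschitz constant. Answer each query by rounding a partial sum of the
series whose length depends only on the query. Then each answer depends on finitely many
$z_\nu$. So $A_{k_1,\dots,k_h}$ is a locally constant function of $z$, and we pass to the limit
$h$ times.
\end{proof}

The same proof works if derivatives can be queried too, and if the answers may be processed in
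an arbitrary, possibly noncomputable, way.

\section{Solvability of the value function models}\label{sec:models}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\mathcal D$ be a class of Lipschitz data which contains all data from some
non-quasianalytic class $C^M$. For example, $\mathcal D$ may consist of all Lipschitz, all
$C^\infty$, or all Gevrey data. The heights of $(\vw,\vb,\ve)$ are
\begin{enumerate}
\item $(1,2,\infty)$ on the qualified data in $\mathcal D$,
\item $(\infty,3,\infty)$ on $\mathcal D$,
\item $(1,1,1)$ on the class of all tame data.
\end{enumerate}
\end{theorem}

All heights are at least $1$ by Example~\ref{ex:nostop}. The upper bounds in (a) and (b) are
Proposition~\ref{prop:upper}, and the remaining lower bounds are
Propositions~\ref{prop:inter} and~\ref{prop:eff}. Part (c) follows from
Corollary~\ref{cor:tame}.

\subsection{Convergent value function methods}\label{sec:upper}

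We use the penalty principle repeatedly. If $a$ and $b\ge0$ are continuous on a compact set
and $b$ has a zero, then
\begin{equation}\label{eq:penalty}
	\min(a+kb)\uparrow\min_{\{b=0\}}a\qquad(k\to\infty).
\end{equation}
For $u=(x,z)\in X\times\R^q$ and $y'\in Y$, let
\[
	H(u,y'):=\max\Bigl\{\gamma(x,y'),\ \max_i\bigl(f_i(x,y')-z_i\bigr)\Bigr\},\qquad
	\sigma(u):=\min_{y'\in Y}H(u,y').
\]
The scalar value function $\sigma$ is continuous, so the set
\[
	\mathcal R:=\{w\in W\mid\gamma(w)\le0,\ \sigma(\hat f(w))\ge0\}
\]
is compact.

\begin{lemma}\label{lem:R}
The set $\mathcal R$ contains $\gph\Pw$ and $\gph\overline\Psi$. For qualified data,
$\mathcal R=\gph\Pw$.
\end{lemma}
\begin{proof}
We have $\sigma(x,z)<0$ exactly if some $y'\in Y$ satisfies $\gamma(x,y')<0$ and $f(x,y')<z$.
Hence $\sigma\ge0$ on $\hat f(\gph\Pw)$ and on the closure of this set, which contains
$\gph\overline\Phi$. For qualified data, every $y'\in\Gamma(x)$ with $f(x,y')<z$ can be
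approximated by points that also satisfy $\gamma(x,y')<0$. This gives
$\mathcal R\subset\gph\Pw$.
\end{proof}

For the intermediate model, we need the $\ell_1$-distance $d(u)$ from $u$ to $\gph\Phi$, since
\begin{equation}\label{eq:interd}
	\gph\overline\Psi=\{w\in W\mid\gamma(w)_++d(\hat f(w))=0\}.
\end{equation}
It can be expressed through the value function of Benson's efficiency test \cite{Benson78},
\[
	\beta(w):=\max\{\mathtt e^\top(f(w)-f(x,y'))\mid y'\in\Gamma(x),\ f(x,y')\le f(w)\},
	\qquad w\in\gph\Gamma.
\]

\begin{lemma}\label{lem:dist}
For all $u$, we have $d(u)=\inf_{w\in\gph\Gamma}\{\norm{u-\hat f(w)}_1+\beta(w)\}$.
\end{lemma}
\begin{proof}
A maximizer $y'$ in the definition of $\beta(w)$ is efficient, and
$\norm{\hat f(w)-\hat f(x,y')}_1=\beta(w)$. This gives ``$\le$''. The reverse inequality holds
because $\beta$ vanishes on $\gph\Psi$.
\end{proof}

The point of this formula is that efficiency no longer appears as a constraint.

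\begin{proposition}\label{prop:upper}
On Lipschitz data, $\vb$ has height at most $3$. On qualified Lipschitz data, $\vb$ has height
at most $2$ and $\vw$ has height at most $1$.
\end{proposition}
\begin{proof}
Nested minima and maxima over boxes of functions with known Lipschitz constants can be
evaluated to any accuracy by grid search. So it suffices to write the values as iterated
limits of such expressions, which we evaluate with an error that vanishes in the innermost
limit. By \eqref{eq:penalty},
\begin{equation}\label{eq:lower}
	\min_{w\in W}\Bigl\{F(w)+k\gamma(w)_++k\bigl(-\sigma(\hat f(w))\bigr)_+\Bigr\}
	\uparrow\min_{\mathcal R}F .
\end{equation}
Together with Lemma~\ref{lem:R}, this settles the claim on $\vw$. Next, define
\begin{align*}
	\beta_j(w)&:=\max_{y'\in Y}\bigl\{\mathtt e^\top(f(w)-f(x,y'))-jH(\hat f(w),y')_+\bigr\},\\
	d_{j,l}(u)&:=\min_{w\in W}\bigl\{\norm{u-\hat f(w)}_1+\beta_j(w)+l\gamma(w)_+\bigr\},\\
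	V_{i,j,l}&:=\min_{w\in W}\bigl\{F(w)+i\gamma(w)_++i\,d_{j,l}(\hat f(w))\bigr\}.
\end{align*}
By \eqref{eq:penalty}, $\beta_j\downarrow\beta$ on $\gph\Gamma$, and
\[
	\lim_{l\to\infty}d_{j,l}(u)=d_j(u):=\min_{w\in\gph\Gamma}\{\norm{u-\hat f(w)}_1+\beta_j(w)\}.
\]
Infima commute, so Lemma~\ref{lem:dist} yields $d_j\downarrow d$. The functions $d_{j,l}$ and
$d_j$ are $1$-Lipschitz for the $\ell_1$-norm. Hence both convergences are uniform on the
compact set $\hat f(W)$, and
\begin{equation}\label{eq:outer}
	\lim_{j\to\infty}\lim_{l\to\infty}V_{i,j,l}
	=\min_{w\in W}\bigl\{F(w)+i\gamma(w)_++i\,d(\hat f(w))\bigr\}.
\end{equation}
By \eqref{eq:penalty} and \eqref{eq:interd}, this tends to $\vb$ as $i\to\infty$.

For qualified data, the two inner limits can be merged. Enumerate the rational points of $W$.
Let $W_j$ consist of those among the first $j$ points for which an oracle answer with
$k\le j$ proves $\gamma<0$. These finite sets increase, and their union is dense in
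$\gph\Gamma$. As soon as $W_j\ne\emptyset$, let
\[
	\tilde d_j(u):=\min_{w\in W_j}\{\norm{u-\hat f(w)}_1+\beta_j(w)\}.
\]
Then $\tilde d_j\ge d$. For each $j_0$, we have $\limsup_j\tilde d_j\le d_{j_0}$, because
$\beta_{j_0}$ is continuous and $\beta_j\le\beta_{j_0}$ for $j\ge j_0$. So $\tilde d_j\to d$,
again uniformly on $\hat f(W)$. With $\tilde d_j$ in place of $d_{j,l}$, the right-hand side of
\eqref{eq:outer} is reached in one limit.
\end{proof}

\begin{remark}\label{rem:points}
By uniform convergence and the penalty principle, the minimizers in $V_{i,j,l}$ accumulate only
at global minimizers of the intermediate model when $l$, $j$, and $i$ tend to infinity in this
order. Taking for $F$ the distance to a given point, one obtains the distance function of the
feasible set with the same number of limits. This describes the feasible set regardless of
the number of upper-level objectives.
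\end{remark}

\subsection{Lower bounds for the intermediate model}\label{sec:inter}

For the rest of Section~\ref{sec:models}, fix a non-quasianalytic class $C^M$. All families
below are built from analytic functions, bumps, and antiderivatives of bumps. By our scaling
convention, they lie in $C^M$ and have the form required in Lemma~\ref{lem:transfer}. An
example with $q=1$ becomes an example for any $q$ by repeating the objective.

\begin{proposition}\label{prop:inter}
On $C^M$, the height of $\vb$ is at least $3$. On the qualified data in $C^M$, it is at least
$2$. Both bounds hold for $X=I$, $Y=I^2$, and lower-level data which are affine in $y$.
\end{proposition}
\begin{proof}
Let $b_j$ be a bump on $O_j:=(2^{-j-1},2^{-j})$, $j\in\N$.

\emph{Qualified data.} For $z\in\{0,1\}^\N$, let $a:=\sum_jz_jb_j$, $\Gamma\equiv Y$, and
\[
	f(x,y):=\bigl(a(x)y_1+x(1-y_2),\ -y_1+x(1-y_2)\bigr),\qquad F(x,y):=y_1+y_2.
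\]
Then $\Phi(x)=\{(a(x)t,-t)\mid t\in I\}$ if $a(x)>0$, and $\Phi(x)=\{(0,-1)\}$ if $a(x)=0$. For
$x>0$, weak efficiency forces $y_2=1$. By Lemma~\ref{lem:R}, we thus have $F\ge1$ at all points
of $\gph\overline\Psi$ with $x>0$. Moreover, $f(0,y)=(0,-y_1)$.

If $z$ has infinitely many ones, then $(0,0)\in\overline\Phi(0)$, and $\vb=0$. Otherwise,
$\overline\Phi(0)=\{(0,-1)\}$, and $\vb=1$. So $z\mapsto\vb$ is nowhere continuous. By \ref{B2}
and Lemma~\ref{lem:transfer}, there is no tower of height $1$.

\emph{Arbitrary data.} Pick $x_j\in O_j$, and let $b_*$ be a bump on the complement of
$\{0\}\cup\{x_j\mid j\in\N\}$. For $z\in\{0,1\}^{\N\times\N}$, let
$a:=b_*+\sum_{j,l}2^{-l}z_{jl}b_j$. The set $E$ of positive zeros of $a$ consists of those
$x_j$ for which row $j$ of $z$ vanishes. Define
\begin{gather*}
	f(x,y):=-y_1+x(1-y_2)/8,\qquad g(x,y):=\bigl(a(x)y_1,\ x(2y_1-1)\bigr),\\
	F(x,y):=(2y_1-1)^2+y_2 .
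\end{gather*}
The lower-level optimal value is $-1$ for $x=0$, $-1/2$ for $x\in E$, and $0$ otherwise.

If $E$ is infinite, then $-1/2\in\overline\Phi(0)$. Hence $(1/2,0)\in\overline\Psi(0)$, and
$\vb=0$. Now let $E$ be finite and $w\in\gph\overline\Psi$. There are three cases.
\begin{itemize}
\item If $f(w)=-1$, then $y_1=1$, and $F(w)\ge1$.
\item If $f(w)=-1/2$, then $x\in E$. So $y_1\le1/2$, which forces $y_2=1$ and $F(w)\ge1$.
\item If $f(w)=0$, then $y_1\le1/8$, and $F(w)\ge9/16$.
\end{itemize}
Thus $\vb<1/2$ if and only if $z$ has infinitely many zero rows. By \ref{B1} and
Lemmas~\ref{lem:rows} and~\ref{lem:transfer}, there is no tower of height $2$.
\end{proof}

\subsection{Unsolvability of the efficient model}\label{sec:eff}

We code trees by intervals. Let $J_\emptyset:=(1/2,1)$. If $s\in\mathcal S$ and
$J_s=(\mu_s-2\lambda_s,\mu_s+2\lambda_s)$, put
\[
	J_{si}:=(\mu_s-4^{-i}\lambda_s,\ \mu_s-4^{-i}\lambda_s/2)\quad(i\in\N),\qquad
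	J_s':=(\mu_s+\lambda_s,\ \mu_s+2\lambda_s).
\]
Here $si$ is $s$ followed by $i$, and $|s|$ will denote the length of $s$. The closures of the
$J_{si}$ are pairwise disjoint, lie in the open left half of $J_s$, and accumulate only at the
midpoint $\mu_s$. Each $\xi\in\N^\N$ determines a unique point $x_\xi$ which lies in $J_s$ for
all initial segments $s$ of $\xi$.

\begin{proposition}\label{prop:eff}
In each of the following settings, $\ve$ has infinite height on $C^M$, even if $F$ is a
coordinate of $y$.
\begin{enumerate}
\item $n=1$, $m=q=2$, $\Gamma\equiv Y$, and $f_1,f_2$ are jointly convex in $(x,y)$.
\item $n=1$, $m=2$, $q=r=1$, and $f,g$ are convex in $y$. In this case, $\vw=\ve$.
\item $n=0$, $m=1$, $q=2$, and $\Gamma\equiv Y$.
\end{enumerate}
\end{proposition}
\begin{proof}
We assign data to each tree $T$ in such a way that $\ve$ reveals whether $T$ has a branch. Then
$T\mapsto\ve$ is not Borel by \ref{B3}, and Lemma~\ref{lem:transfer} rules out every tower. Let
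$b_s$ be a bump on $J_s$. After scaling, the numbers $\delta_s:=\sup|b_s''|$ satisfy
$\sum_s\delta_s\le2/3$.

(a) Let $c_k$ be the threefold antiderivative, vanishing on $(-\infty,0]$, of a bump on
$(2^{-k-1},\infty)$. Then $c_k(t)>0$ exactly for $t>2^{-k-1}$, and
$0\le c_k\le c_k'\le c_k''\le1$ on $I$. Put
\[
	\varphi(x,t):=\sum_{s\in T}b_s(x)\,c_{|s|}(t)\ge0 .
\]
We have $\varphi(x,0)=0$. Call $x$ \emph{special} if $\varphi(x,t)>0$ for all $t\in(0,1]$. This
means that $x\in J_s$ for arbitrarily long $s\in T$. Hence a special $x$ exists if and only if
$T$ has a branch. On $X=I$ and $Y=I^2$, define
\[
	f_1(x,y):=x^2+\varphi(x,y_1),\qquad f_2(x,y):=-y_1+\frac{y_1^2}{4(1+y_2)},\qquad
	F(x,y):=y_2 .
\]

The function $f_2$ is convex. Since $b_s\ge0$ on $\R$, Taylor's formula gives
$(b_s')^2\le2\delta_sb_s$. On $I^2$, the Hessian of $b_s(x)c_k(t)+\frac32\delta_sx^2$ has the
diagonal entries $b_s''c_k+3\delta_s\ge2\delta_s$ and $b_sc_k''\ge0$. The square of its
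off-diagonal entry is $(b_s'c_k')^2\le2\delta_sb_sc_k''$. So this Hessian is positive
semidefinite, and summation shows that $f_1$ is convex.

For $y_1>0$, the function $f_2$ is negative and strictly decreasing in $y_2$, while $f_1$ does
not depend on $y_2$. So efficient points with $y_1>0$ have $y_2=1$. A point with $y_1=0$ has
the value $(x^2,0)$, and it is efficient exactly if $x$ is special. Thus $\ve=0$ if $T$ has a
branch, and $\ve=1$ otherwise.

(b) Keep $F$, and take $f:=f_2$ and $g(x,y):=\varphi(x,y_1)$. If $x$ is special, then
$\Psi(x)=\Gamma(x)=\{0\}\times I$. Otherwise, the lower-level optimal value is negative, so
each minimizer has $y_1>0$ and $y_2=1$. Hence $\ve$ is the same as in (a).

(c) The set $A$ of all points $\mu_s$ and $x_\xi$ is closed. Indeed, it is the intersection
over $k$ of the closed sets $\{\mu_s\mid|s|<k\}\cup\bigcup_{|s|=k}\cl J_s$. Let $b_*$ be a bump
on $(0,\infty)\setminus A$, let $\tilde b_s$ be a bump on $J_s'$, and put
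\[
	h:=b_*+\sum_{s\notin T}b_s,\qquad U(t):=\sum_{s\in T}\int_0^t\tilde b_s .
\]
Both functions vanish on $(-\infty,0]$, and $U$ is nondecreasing. The positive zeros of $h$ are
the points $\mu_s$ with $s\in T$ and the points $x_\xi$ with $\xi$ a branch of $T$. On
$Y=[-1,1]$, define
\[
	f_1(y):=U(y)+U(-y)=U(|y|),\qquad f_2(y):=-y^2+h(-y),\qquad F(y):=y .
\]
We determine for which $t\in(0,1]$ the point $-t$ is efficient.
\begin{itemize}
\item If $h(t)>0$, then $t$ dominates $-t$.
\item Let $t=\mu_s$. None of the intervals $J'_{s'}$ meets $[t,t+\lambda_s]$, so $U$ is
	constant there. Hence $t+\lambda_s$ dominates $-t$.
\item Let $t=x_\xi$ for a branch $\xi$ of $T$. The intervals $J_s'$ of the initial segments $s$
	of $\xi$ approach $t$ from the right. So $U(t')>U(t)$ for all $t'>t$. If
	$f(y)\le f(-t)$, then the first component gives $|y|\le t$, and the second gives
	$|y|\ge t$. It follows that $f(y)=f(-t)$, so $-t$ is efficient.
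\end{itemize}
Thus $\ve<-1/2$ if $T$ has a branch, and $\ve\ge0$ otherwise.
\end{proof}

\begin{remark}
In (a) and (b), the infimum is always attained, so the obstruction is not a lack of solutions.
Treating $x$ in (a) as a lower-level variable and adding the objectives $x$ and $-x$ gives a
convex example without parameters.

Since $T\mapsto\ve$ is not Borel, no procedure with Borel measurable outputs can compute it by
iterated limits. This includes real-number machines with exact access to the data, their
derivatives, and the value functions $\sigma$ and $\beta$. Randomization does not help either.
If a jointly Borel output had an error below $1/4$ with probability above $1/2$, then the set
in \ref{B3} would be Borel by \cite[Theorem~17.25]{Kechris}.
\end{remark}

\section{Towards a single limit}\label{sec:single}

We describe two situations in which nested limits can be avoided.

\subsection{Convergence for tame data}\label{sec:tame}

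Let $\psi\colon I^\ell\to\R^\kappa$ be given by an oracle. Let $Q_1,\dots,Q_\ell$ be
quantifiers, and let $\mathcal B$ be a Boolean function. We consider the sentence
\begin{equation}\label{eq:sentence}
	Q_1u_1\in I\ \cdots\ Q_\ell u_\ell\in I\colon\quad
	\mathcal B\bigl(\psi_1(u)\le0,\dots,\psi_\kappa(u)\le0\bigr).
\end{equation}

\begin{theorem}\label{thm:sentences}
There is an algorithm which receives the quantifiers, $\mathcal B$, an oracle for $\psi$, and a
number $k$, and which returns a truth value. If $\psi$ is tame, then this is the truth value of
\eqref{eq:sentence} for all large $k$.
\end{theorem}

A cylindrical decomposition reduces \eqref{eq:sentence} to a finite problem. Its cells cannot
be enumerated, since the structure and the parameters defining them are unknown. We therefore
replace each cell by a difference of two \emph{arbitrary} compact sets, and we express what is
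needed of a decomposition by closed conditions. Only the combinatorial type must then be
guessed, while the sets range over a compact space.

A \emph{pattern} consists of
\begin{itemize}
\item a finite rooted tree whose leaves all have depth $\ell$, with a linear order on the
	children of each node,
\item a set $E_s\subset\{1,\dots,\kappa\}$ for each leaf $s$, and
\item an integer $N\ge1$.
\end{itemize}
Each node has a truth value. At a leaf $s$, evaluate $\mathcal B$ with the $i$-th argument true
exactly if $i\in E_s$. At a node of depth $j<\ell$, take the disjunction over its children if
$Q_{j+1}=\exists$, and the conjunction otherwise. The \emph{value} of the pattern is the truth
value of its root.

A \emph{configuration} for a pattern assigns to each node $s$ of depth $j$ two compact sets
$K_s,L_s\subset I^j$ with $K_s\ne\emptyset$. At the root, $K_s$ is the one-point space $I^0$
and $L_s=\emptyset$. We use the maximum norm and put $\dist(u,\emptyset):=1$. Let $\pi$ delete
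the last coordinate. The \emph{defect} of a configuration is the least $\eta\ge0$ such that the
following conditions hold. In the first three, $s$ is any inner node, and $t,t'$ range over its
children.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} Each point of $K_s\times I$ has distance at most $\eta$ from $\bigcup_tK_t$.
\item\label{C2} For each $t$, each point of $L_t$ has distance at most $\eta$ from
	$(L_s\times I)\cup\bigcup_{t'<t}K_{t'}$.
\item\label{C3} For each $t$ and each $u\in K_s$, there is $w\in K_t$ with
	\[
		\norm{\pi(w)-u}\le\eta,\qquad \dist(w,L_t)\ge\theta_N(\dist(u,L_s))-\eta .
	\]
\item\label{C4} For each leaf $s$ and each $u\in K_s$, we have $\psi_i(u)\le\eta$ if
	$i\in E_s$, and $\psi_i(u)\ge\theta_N(\dist(u,L_s))-\eta$ if $i\notin E_s$.
\end{enumerate}
A pattern is \emph{valid} if it has a configuration of defect $0$.

\begin{lemma}\label{lem:sound}
If $\psi$ is continuous, then the value of each valid pattern is the truth value of
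\eqref{eq:sentence}.
\end{lemma}
\begin{proof}
Take a configuration of defect $0$, and let $A_s:=K_s\setminus L_s$. For each inner node $s$,
we claim that
\begin{equation}\label{eq:cyl}
	A_s\times I\subset\bigcup_tA_t,\qquad A_s\subset\pi(A_t)\quad\text{for each child $t$}.
\end{equation}
Given $w\in A_s\times I$, let $t$ be the first child with $w\in K_t$. It exists by \ref{C1},
and \ref{C2} shows $w\notin L_t$. This proves the first inclusion. The second follows from
\ref{C3}, since $\theta_N(\dist(u,L_s))>0$ for $u\in A_s$.

Let $s$ have depth $j$, and delete the first $j$ quantifiers in \eqref{eq:sentence}. At each
point of $A_s$, the resulting formula has the truth value of $s$. For leaves, this follows from
\ref{C4}. For inner nodes, it follows from \eqref{eq:cyl} by downward induction on $j$. At the
root, we obtain the assertion.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\psi$ is tame, then there is a valid pattern.
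\end{lemma}
\begin{proof}
By the cell decomposition theorem \cite[Chapter~3, (2.11)]{vdD}, there is a cylindrical
decomposition of $\R^\ell$ into finitely many definable cells which partitions $I^\ell$ and all
sets $\{\psi_i\le0\}$. As nodes of depth $j$, take the cells $A_s\subset I^j$ of the induced
decomposition of $\R^j$. The children of $s$ are the cells that partition $A_s\times I$. They
are the graphs of finitely many continuous definable functions on $A_s$, which are strictly
ordered and range from the constant $0$ to the constant $1$, and the open bands between
consecutive graphs. Order them so that all graphs precede all bands. For a leaf $s$, let
$E_s:=\{i\mid\psi_i\le0\text{ on }A_s\}$. Cells are locally closed, so
\[
	K_s:=\cl A_s,\qquad L_s:=K_s\setminus A_s
\]
are compact. We verify \ref{C1}--\ref{C4} for $\eta=0$ and large $N$.

Condition \ref{C1} follows by taking closures. For \ref{C2}, let $w\in L_t$ with
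$\pi(w)\notin L_s$. Then $w\in A_s\times I$. Relative to $A_s\times I$, graphs are closed, and
the closure of a band adds only the two adjacent graphs. So $A_t$ is a band, and $w$ lies on a
graph $A_{t'}$ with $t'<t$.

For the other two conditions, let $\chi\colon A_s\to(0,\infty)$ be continuous and definable.
For $\eps\in(0,1]$, the set $\{u\in K_s\mid\dist(u,L_s)\ge\eps\}$ is a compact subset of $A_s$.
Let $\rho(\eps)$ be the minimum of $1$ and the values of $\chi$ on this set. Then $\rho$ is
positive, nondecreasing, and definable. By \eqref{eq:growth}, we obtain the {\L}ojasiewicz-type
inequality
\begin{equation}\label{eq:loj}
	\chi(u)\ge\theta_N(\dist(u,L_s))\quad\text{for all $u\in A_s$, provided $N$ is large.}
\end{equation}

Each child $A_t$ has a continuous definable section $\zeta\colon A_s\to A_t$ of $\pi$, given by
the midpoints of the fibers. Apply \eqref{eq:loj} to $\chi:=\dist(\zeta(\cdot),L_t)$. This gives
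\ref{C3} for $u\in A_s$, with $w=\zeta(u)$. For $u\in L_s$, any $w\in K_t$ with $\pi(w)=u$ will
do, and such a $w$ exists because $\pi(K_t)=K_s$ by compactness. Finally, for a leaf $s$, apply
\eqref{eq:loj} to $\chi:=\psi_i$ with $i\notin E_s$. Then \ref{C4} holds on $A_s$ and, by
continuity, on $K_s$. We have used \eqref{eq:loj} finitely often, so one $N$ serves all cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sentences}]
Call two configurations for the same pattern \emph{$h$-close} if corresponding sets are both
empty or have Hausdorff distance at most $h$. In the resulting topology, the configurations for
a pattern form a compact space, by Blaschke's selection theorem. Let $\omega$ be the modulus of
continuity of $\psi$. Moving a point and a set by at most $h$ each changes their distance by at
most $2h$, and $\theta_N$ is $1$-Lipschitz. Hence the defects of $h$-close configurations
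differ by at most
\begin{equation}\label{eq:defect}
	4h+\omega(h).
\end{equation}
In particular, the defect is continuous and attains its minimum.

For $k\ge1$, compute a unit fraction $h_k\le\theta_k(1/k)\le1/k$. Then $\omega(h_k)\le1/k$ for
all large $k$. To see this, apply \eqref{eq:growth} to
\[
	\rho(\eps):=\tfrac12\min\bigl(\{1\}\cup
	\{\norm{u-u'}\mid\norm{\psi(u)-\psi(u')}\ge\eps\}\bigr).
\]

A pattern has finitely many configurations whose sets consist of points of the grid with mesh
$h_k$. Their least defect can be computed up to an error of $1/k$ from finitely many oracle
answers. The pattern \emph{passes test $k$} if the computed number is at most $6/k$. These tests
have two properties.
\begin{enumerate}[label=(\roman*)]
\item A valid pattern passes all tests with large $k$. Indeed, a configuration of defect $0$ is
	$h_k$-close to a grid configuration, whose defect is at most $5/k$ by \eqref{eq:defect}.
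\item A pattern which passes infinitely many tests is valid. Indeed, its minimal defect is at
	most $7/k$ for infinitely many $k$.
\end{enumerate}

We finish with identification by enumeration, as in \cite{Gold}. Enumerate all pairs
$(\tau,k_0)$ of a pattern $\tau$ and an integer $k_0\ge1$. On input $k$, select the first of the
first $k$ pairs for which $\tau$ passes all tests $j$ with $k_0\le j\le k$, and return the value
of $\tau$. If there is no such pair, return ``false''.

By Lemma~\ref{lem:complete} and (i), there is a first pair $(\tau,k_0)$ for which $\tau$ passes
all tests $j\ge k_0$. Each earlier pair is eventually discarded for good. So this pair is
selected for all large $k$. By (ii) and Lemma~\ref{lem:sound}, the answer is then correct.
\end{proof}

Sets can be approximated in a single limit as well.

\begin{proposition}\label{prop:sets}
Let $\psi$ be tame, and let $S\subset I^j$ be the set defined by deleting the first $j$
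quantifiers in \eqref{eq:sentence}. There is an algorithm, which sees $\psi$ only through its
oracle, that returns finite sets $S_k$ of rational points with the following property. If
$S=\emptyset$, then $S_k=\emptyset$ for large $k$. Otherwise, $S_k\to\cl S$ in the Hausdorff
metric.
\end{proposition}
\begin{proof}
For a closed dyadic cube $C\subset I^j$, the statement $S\cap C\ne\emptyset$ has the form
\eqref{eq:sentence}, with some additional affine functions. Run the algorithm of
Theorem~\ref{thm:sentences} with input $k$ for all cubes of level at most $k$, and mark those
for which it returns ``true''. Let $h\le k$ be maximal such that each cube of level less than
$h$ is marked exactly if one of its subcubes of the next level is marked. Let $S_k$ consist of
the centers of the marked cubes of level $h$.

Fix $h_0$. For large $k$, all marks up to level $h_0$ are correct, and hence $h\ge h_0$. Each
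marked cube of level $h$ lies in a marked cube of level $h_0$, and the latter meets $S$.
Conversely, each point of $S$ lies in a marked cube of level $h_0$, and the latter contains a
marked cube of level $h$. So $S_k$ and $\cl S$ are both empty or have Hausdorff distance at
most $2^{-h_0}$.
\end{proof}

\begin{corollary}\label{cor:tame}
On tame data, $\vw$, $\vb$, and $\ve$ have height $1$. Moreover, let $F$ be scalar or
vector-valued, and consider any of the three models. Then the feasible set, the set of
upper-level efficient points, and the set of upper-level weakly efficient points can each be
approximated as in Proposition~\ref{prop:sets}. In particular, the existence of solutions is
decided in the limit.
\end{corollary}
\begin{proof}
Rescale $W$ to a unit cube. We have $w\in\gph\Psi$ exactly if $g(w)\le0$ and
\[
	\forall y'\in Y\colon\quad g(x,y')\le0,\ f(x,y')\le f(w)\ \Longrightarrow\
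	f(w)\le f(x,y').
\]
Similarly, $w\in\gph\overline\Psi$ exactly if $g(w)\le0$ and
\[
	\forall\eps\in I\ \exists w'\in W\colon\quad\eps\le0\ \text{ or }\
	\bigl(w'\in\gph\Psi\text{ and }\norm{\hat f(w')-\hat f(w)}\le\eps\bigr).
\]
Weak efficiency and upper-level (weak) efficiency are expressed in the same way. In prenex
form, these formulas are covered by Proposition~\ref{prop:sets}. The functions in them are
tame, and an oracle for the data provides an oracle for them. Finally, if $F$ is scalar and the
sets $S_k$ approximate a feasible set $S$, then $\min_{S_k}F\to\inf_SF$ by uniform continuity.
\end{proof}

The same proof applies to pessimistic and multilevel models, and to ordering cones described by
rational polynomial inequalities. Combining Corollary~\ref{cor:tame} with
Propositions~\ref{prop:inter} and~\ref{prop:eff} shows that, among Denjoy--Carleman classes,
the positive and negative results leave no gap.

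\begin{corollary}
For each weight $M$, the following statements are equivalent.
\begin{enumerate}
\item The class $C^M$ is quasianalytic.
\item On $C^M$, the value $\ve$ has height $1$.
\item On $C^M$, the value $\ve$ has finite height.
\item On $C^M$, the value $\vb$ has height less than $3$.
\end{enumerate}
\end{corollary}

\subsection{Finite termination after a generic perturbation}\label{sec:generic}

Let $\mathcal P$ be the $(m+2)$-dimensional space of polynomials
$p(y)=a^\top y+b\norm y_2^2+c$. The data \emph{perturbed by $p$} are obtained by adding $p$ to
each component of $f$ and of $g$.

\begin{theorem}\label{thm:generic}
Fix continuous data. For Lebesgue almost every $p\in\mathcal P$, the data perturbed by $p$
satisfy
\[
	\cl\gph\Psi=\gph\overline\Psi=\cl\gph\Pw=\mathcal R .
\]
Suppose in addition that the data are Lipschitz and that the perturbed problem is feasible.
Then there is an algorithm which, given an oracle and a Lipschitz constant for the perturbed
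data and a rational $\eps>0$, stops with an interval of length at most $\eps$ containing
$\vw=\vb=\ve$.
\end{theorem}
\begin{proof}
Call $w=(x,y)\in W$ \emph{$\delta$-secure} if $\gamma(w)<0$ and $H(\hat f(w),y')>0$ for all
$y'\in Y$ with $\norm{y'-y}\ge\delta$. By compactness of $Y$, these points form a relatively
open subset of $W$. If $w$ is $\delta$-secure, then each maximizer $y'$ in the definition of
$\beta(w)$ is an efficient point with $\norm{y'-y}<\delta$.

We indicate the perturbation by a superscript. Fix an open rational box $V\subset\R^{n+m}$ and a
rational $\delta>0$. Let $B$ be the set of all $p$ such that $V$ meets $\mathcal R^p$ but
contains no point which is $\delta$-secure for $p$. Take $p\in B$ and
$w=(x,y)\in V\cap\mathcal R^p$. The set
\[
	\mathcal K:=\{p'\in\mathcal P\mid p'(y)<0,\ p'(y')>0
	\text{ for all $y'\in Y$ with }\norm{y'-y}\ge\delta\}
\]
is an open cone, and it contains $\norm{\cdot-y}_2^2-\delta^2/2$. For $p'\in\mathcal K$, we have
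$\gamma^{p+p'}(w)<0$. For $y'\in Y$ with $\norm{y'-y}\ge\delta$, we also have
\[
	H^{p+p'}\bigl(\hat f^{p+p'}(w),y'\bigr)\ge H^p\bigl(\hat f^p(w),y'\bigr)+p'(y')>0 .
\]
So $w$ is $\delta$-secure for $p+p'$, and $p+\mathcal K$ does not meet $B$. Thus no point of $B$
is a point of outer density one. By Lebesgue's density theorem, $B$ is a null set.

Let $p$ lie outside these countably many null sets, and drop the superscript. For each rational
$\delta>0$, every point of $\mathcal R$ is then a limit of $\delta$-secure points, which can be
taken rational. Hence $\mathcal R\subset\cl\gph\Psi$, and Lemma~\ref{lem:R} yields the asserted
equalities.

The algorithm computes lower bounds from \eqref{eq:lower}. In parallel, it enumerates the
rational pairs $(w,\delta)$ for which $w$ is $\delta$-secure. This is possible because security
consists of strict inequalities for minima of Lipschitz functions over finitely many rational
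boxes. Each such pair gives the upper bound $\ve\le F(w)+\Lambda\delta$, where $\Lambda$ is the
Lipschitz constant. By the previous paragraph, the best upper bound converges to
$\min_{\mathcal R}F$, and so do the lower bounds. The algorithm stops when the gap is at most
$\eps$.
\end{proof}

\begin{remark}
The inequalities $\min_{\mathcal R}F\le\vw,\vb\le\ve$ hold for all data. So, whenever this
algorithm stops, its interval contains all three values, and genericity need not be verified.
If $g\equiv-1$ and $p$ is small, then only the objectives are effectively perturbed. The
perturbed values need not be close to the unperturbed ones, as Example~\ref{ex:nostop} shows.
\end{remark}

\section{Conclusions}\label{sec:concl}

The choice among the three models of \cite{HM} decides whether a multiobjective bilevel problem
can be solved from evaluations of its data. For smooth data, no method of this kind solves the
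efficient model in general, and convexity does not change this. The weakly efficient model can
be solved under a constraint qualification. The intermediate model can always be solved, and
the value function methods of Section~\ref{sec:upper} use the least possible number of limits.
For tame data, one limit suffices for every model.

These results concern convergence to global optimal values and say nothing about speed. The
methods of Sections~\ref{sec:upper} and~\ref{sec:generic} require global solutions of nonconvex
subproblems. The algorithm of Section~\ref{sec:tame} is an exhaustive search which is not meant
for implementation, and by Example~\ref{ex:nostop} it admits no stopping rule. It remains to
find practical methods with the same guarantee for large classes of tame data. The question of
optimality conditions for the intermediate model, also raised in \cite{HM}, is not addressed
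here.

\end{document}
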